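# HistoRelax: Gradient Descent With Continuation Matches Every Lipschitz Algorithm For Memorizing Gaussian Data With A Few Quantized Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce HistoRelax, a two-phase variant of BinaryRelax, and analyze it in a standard model of memorization. There are $\alpha n$ Gaussian inputs in dimension $n$, with labels independent of the inputs. A fixed number of neurons with quantized weights feed an arbitrary fixed Lipschitz network. Phase I is perturbed gradient descent on a smoothed Moreau envelope. It pulls the histograms of the weights and preactivations toward slowly moving targets, while noise added to the inputs is slowly removed. For every $L$ and $\varepsilon$, we show that a finite list of target schedules, independent of $n$, has the following property. With high probability, its best run matches within $\varepsilon$ the training error of every $L$-Lipschitz map from data to weights, up to that map's own rounding error. The map need not be efficiently computable, yet the number of gradient evaluations does not grow with $n$. For the binary perceptron, Phase II turns any sufficiently accurate approximate solution into an exact one, using $O(\log n)$ stochastically rounded gradient steps and an arbitrarily small amount of margin. Up to this loss of margin, gradient-based training therefore solves the binary perceptron at every load that Lipschitz algorithms can reach.

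## 1. Introduction

Networks whose weights take two or three values are cheap to store and evaluate, but fitting them is a combinatorial problem. In practice it is attacked with gradients. We ask how much is lost by doing so when the number of samples is proportional to the number of weights.

Let $G\in\mathbb R^{m\times n}$ have independent standard Gaussian entries, with $m=\lfloor\alpha n\rfloor$, and put $A=G/\sqrt n$. The rows of $A$ are the inputs. For a finite alphabet $Q\subset[-1,1]$ and a fixed number $k$ of neurons, the training problem is

$$
\min_x\ f(x):=\frac1m\sum_{a=1}^m\ell_a\big((Ax)_a\big)\quad\text{subject to}\quad x\in\mathcal Q:=Q^{n\times k}. \tag{1}
$$

The loss $\ell_a:\mathbb R^k\to[0,\infty)$ depends on $a$ only through its label. Two cases are of particular interest.

- **The binary perceptron.** Here $k=1$, $Q=\{\pm1\}$ and $\ell_a(z)=(\kappa-z)_+^2$, with the labels absorbed into the signs of the rows. Zero loss means that every pattern is stored with margin $\kappa$.
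- **Multilayer networks with $k$ first-layer neurons.** Here $\ell_a$ is the squared error or cross-entropy of a fixed Lipschitz network, of any depth, applied to the $k$ preactivations.

Standard methods for such problems include BinaryConnect [2] and BinaryRelax [1]. The latter replaces the constraint by its Moreau envelope $\frac\lambda2\operatorname{dist}(x,\mathcal Q)^2$ and slowly increases $\lambda$. Yin et al. attribute its success to the continuation, which should steer the iterates past poor local minima. Their convergence theorem, however, concerns only the final, unrelaxed phase and gives approximate criticality. Other guarantees assume convexity [3], very wide networks [4], or a planted teacher with many more samples than weights [5].

At proportional sample size, most of what is known concerns the perceptron. Its predicted storage capacity at zero margin is $\alpha\approx0.83$ [6]. Kim and Roche [7] gave an efficient algorithm at small load. Linear programming reaches $\alpha=0.1$ [8], and there is numerical evidence that iterating it reaches $0.6$ [9].

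A standard benchmark for efficient search is the class of *Lipschitz algorithms* of Huang and Sellke [10]. It includes gradient methods and approximate message passing run for a bounded number of steps. Huang, Sellke and Sun [11] describe its threshold in perceptron models by a stochastic control problem. A closely related "regular" capacity at zero margin is reported to be about $0.7624$ [12, 13]. For several neurons with real weights, message passing is analyzed in [14]. Gradient descent on relaxed binary weights performs well numerically [15], but we know of no proof that a gradient-descent training method reaches the Lipschitz threshold of the binary perceptron.

In this paper we prove that continuation, suitably designed, loses nothing against this benchmark, for every fixed $k$ and every alphabet (Theorem 3.6). Since a Lipschitz map may be arbitrarily expensive to evaluate, this also shows that stability implies efficiency for (1). For the perceptron we obtain exact solutions (Corollary 3.8).

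The proof never computes a threshold. It rests on two facts. First, the infinitesimal random moves available from a weight configuration depend, asymptotically, only on histograms. Second, perturbed gradient descent does at least as well as the best such move. So if some Lipschitz algorithm traces a path of histograms, gradient descent can follow that path from whichever configuration it has reached.

Several ideas are borrowed. Revealing the data by a Brownian motion in order to study a Lipschitz algorithm comes from [11]. Uniform control of a landscape by concentration at speed $n^2$ goes back to Subag [16]; see also [17]. We also use perturbations to escape saddles [18] and Gyöngy's conditioning of diffusion coefficients [19]. Constraints on the weight distribution have been explored empirically in [20].

Section 2 describes the method, Section 3 contains the convergence results, and Section 4 concludes. All proofs are in the appendix.

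### Notations

We write $|\cdot|$ for the Euclidean norm of a row, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. For an array with rows $u_i$, we set $\|u\|_p^p=\sum_i|u_i|^p$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, all other parameters being fixed. We put $\Lambda=2+\sqrt\alpha$, so that $\|A\|_{\rm op}\le\Lambda$ w.h.p. The standard concentration inequalities that we use can be found in [21].

## 2. HistoRelax

### 2.1. Quantization to a histogram

Consider the set of all arrays whose rows have a prescribed histogram. For $k=1$, projection onto this set is sorting. In general, the Moreau envelope of its indicator function is an optimal transport cost. Unlike an alphabet, a histogram can be deformed gradually from a point mass into a law on $Q^k$. We use this deformation as the continuation.

### 2.2. A smoothed Moreau envelope

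Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $c(u)=\int_0^{|u|}s\chi(s)\,ds$. Then $c(u)=|u|^2/2$ for $|u|\le1$, and

$$
\tfrac12\min\{|u|^2,1\}\le c(u)\le\min\{|u|^2/2,\,2\},\qquad|\nabla c|\le2,\qquad\nabla^2c\preceq I .
$$

For $0<\tau\le1$, an array $v\in(\mathbb R^k)^N$ and a probability measure $\rho$ on $\mathbb R^k$, define

$$
S(v,\rho)=\min_p\sum_{i=1}^N\int\big[c(v_i-y)+\tau\log p_i(y)\big]\,p_i(y)\,\rho(dy).
$$

The minimum is over $p_i\ge0$ with $\int p_i\,d\rho=1$ and $\sum_ip_i\equiv N$. Both the cost term and the entropy term are nonnegative. By the duality of entropic transport [22], the minimizer is

$$
p_i(y)=e^{(\psi(v_i)+\phi(y)-c(v_i-y))/\tau},
$$

where the potentials satisfy

$$
e^{-\psi(u)/\tau}=\int e^{(\phi(y)-c(u-y))/\tau}\rho(dy),\qquad e^{-\phi(y)/\tau}=\frac1N\sum_ie^{(\psi(v_i)-c(v_i-y))/\tau}. \tag{2}
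$$

We need regularity estimates that are uniform in $N$. Related estimates appear in [23].

**Proposition 2.1.** *The following hold with constants $C_\tau$ depending only on $k$ and $\tau$.*

1. *$S$ is smooth in $v$, with $\nabla_iS=\nabla\psi(v_i)$ and $-C_\tau I\preceq\nabla^2S\preceq I$. The Hessian differs from the block diagonal matrix $(\nabla^2\psi(v_i))_i$ by a matrix with entries of size at most $C_\tau/N$.*
2. *For every increment $u$, the error of the second-order Taylor expansion of $S$ is at most $C_\tau\|u\|_3^3$. So is the squared norm of the error of the first-order expansion of $\nabla S$.*
3. *If $\|\rho'-\rho\|_{\rm TV}\le d$, then $|\nabla_iS(v,\rho')-\nabla_iS(v,\rho)|\le C_\tau d$ and*
$$
\Big|S(v,\rho')-S(v,\rho)-N\!\int\phi\,d(\rho'-\rho)\Big|\le C_\tau Nd^2 .
$$

### 2.3. Algorithm

The parameters are a large radius $B$, the smoothing level $\tau$, and the number of stages $T$. They determine

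$$
\delta=B^{-3/2},\qquad J=\lceil B^6\rceil,\qquad\Delta=1/T,\qquad t_j=j\Delta,\qquad\gamma=(2+2\Lambda^2)^{-1}.
$$

Stack the weights and preactivations as $v=(x,z)\in(\mathbb R^k)^{n+m}$. Its rows fall into *blocks* $\mathcal I$: one block of weights, and one block for each class of samples. A *schedule* is a list of finitely supported laws $\nu_j^{\mathcal I}$ on $\mathbb R^k$, for $0\le j\le T$. Its targets are

$$
\rho_j^{\mathcal I}=\nu_j^{\mathcal I}*\mathcal N\big(0,\delta^2(1+t_j)I\big).
$$

Because $c$ is bounded, we add a confining term. Fix a smooth $\omega$ with $\omega=0$ on $(-\infty,0]$, $0\le\omega''\le1$, and $\omega''=1$ on $[1,\infty)$. Put $\omega_i(u)=\omega(|u|-B_i)$, where $B_i=\sqrt k+3$ for weights and $B_i=B$ for samples.

Finally, let $G_t=tG+\mathsf B_t$, where $\mathsf B$ is an independent matrix of standard Brownian bridges, and let $A_t=G_t/\sqrt n$. This is Gaussian data augmentation whose relative strength decreases to zero. The process $G_t$ is a matrix Brownian motion with $G_1=G$. The objective of stage $j$ is

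$$
F_j(x)=R[\rho_j](x,A_{t_j}x),\qquad R[\rho](v)=\sum_{\mathcal I}S(v_{\mathcal I},\rho^{\mathcal I})+\sum_i\omega_i(v_i).
$$

Since $\nabla^2R\preceq2I$, a gradient step of size $\gamma$ lowers $F_j$ by at least $\frac\gamma2\|\nabla F_j\|^2$ whenever $\|A_{t_j}\|_{\rm op}\le\Lambda$.

Phase II is used only for the perceptron. It has a parameter $\eta>0$, which determines

$$
\beta=\Lambda^{-2},\qquad e_l=\eta(1-\beta/256)^{2l},\qquad d_l=e_l^{1/8},\qquad\kappa_l=\kappa-d_l-2\sum_{l'<l}d_{l'} .
$$

**Algorithm 1 (HistoRelax).**

*Phase I.* Draw the rows of $x$ independently from the law $\nu_0$ of the weight block. For $j=0,\dots,T$:

1. If $j\ge1$, add independent $\mathcal N(0,\delta^2\Delta)$ noise to every entry of $x$.
2. Repeat $x\leftarrow x-\gamma\nabla F_j(x)$ for $J$ steps.
3. Continue until $\|\nabla F_j(x)\|\le\Delta\sqrt n$, for at most $\lceil2T^2/\gamma\rceil$ further steps.

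Output $\hat x=\operatorname{proj}_{\mathcal Q}(x)$.

*Phase II.* Start from $x=\hat x$. For $l=0,1,\dots$, while $e_l\ge n^{-3/2}$:

1. Set $y=\operatorname{proj}_{[-1,1]^n}\big(x+\beta A^\top(\kappa_l-Ax)_+\big)$.
2. Replace $x$ by independent signs with $\mathbb Ex_i=y_i$.

An evaluation of $\nabla F_j$ takes two multiplications by the data matrix and one transport problem in $\mathbb R^k$ per block. We count these evaluations and assume that they are exact.

### 2.4. Connection to BinaryRelax

Where $c$ is quadratic, $\nabla_iS=v_i-\int y\,p_i(y)\rho(dy)$. The weight block therefore replaces $x$ by a weighted average of $x$ and a soft quantization of $x$, as in the relaxed step of [1].

There are also real differences. We move the target rather than increase $\lambda$, and we take ordinary rather than hybrid gradient steps. We also apply continuation to the data and to the loss, so that $f$ enters Phase I only through the choice of schedule. Our second phase uses stochastic rounding [3] in place of BinaryConnect. We make no claim about the unmodified algorithm of [1].

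## 3. Convergence Analysis

### 3.1. Preliminaries

**Assumption 1.** The labels are deterministic, and each class contains at least $\alpha_0n$ samples for a fixed $\alpha_0>0$. Random labels independent of $G$ are covered by conditioning.

**Assumption 2.** The class losses are fixed, and each $\sqrt{\ell_a}$ is $L_0$-Lipschitz.

Both examples in the introduction satisfy Assumption 2.

**Definition 3.1.** An *$L$-Lipschitz algorithm* is a map $\mathcal A:\mathbb R^{m\times n}\to[-1,1]^{n\times k}$ with $\|\mathcal A(G)-\mathcal A(G')\|\le L\|G-G'\|$. It may depend on $n$ and on the labels. Its error is

$$
\operatorname{err}(\mathcal A)=\big(\mathbb Ef(\mathcal A(G))\big)^{1/2}+L_0\Lambda\big(\mathbb E\operatorname{dist}(\mathcal A(G),\mathcal Q)^2/m\big)^{1/2}.
$$

The second term pays for rounding, since a nonconstant continuous map cannot take all its values in $\mathcal Q$.

Fix $L$ and an accuracy $\varepsilon>0$. Constants $C$ may depend on these and on the problem data. Constants $C_B$ may also depend on $B$, and constants $C_*$ on both $B$ and $\tau$. None depends on $T$ or $n$. All estimates, including the $o(1)$ terms, are uniform in $\mathcal A$ and the labels.

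We first describe the moves available when the data receive a Gaussian increment. Let $\Xi=(\Gamma,\Gamma^\circ)$ be a pair of independent standard Gaussian $m\times n$ matrices. Here $\Gamma$ is the increment and $\Gamma^\circ$ is auxiliary noise. A *control* is a linear map $K$ from such pairs to $\mathbb R^{n\times k}$ with $\|K\|_{\rm op}\le L$. Given a matrix $A$ and weights $x$, put

$$
D\Xi=\big(K\Xi,\ AK\Xi+n^{-1/2}\Gamma x\big),\qquad b=\big(0,\ n^{-1/2}\mathbb E[\Gamma\,K\Xi]\big),\qquad\Sigma_i=\operatorname{Cov}\big((D\Xi)_i\big).
$$

These are the diffusion coefficient, drift and row covariances of $(x,Ax)$. They satisfy

$$
\|D\|_{\rm op}\le L(1+\|A\|_{\rm op})+\|x\|/\sqrt n,\qquad\|b\|\le L\sqrt{kn}. \tag{3}
$$

The second bound follows by applying Cauchy–Schwarz to $\mathbb E\langle\Gamma^\top g,K\Xi\rangle$ for $g\in\mathbb R^{m\times k}$. For symmetric $k\times k$ matrices $r_i$ and vectors $g_i\in\mathbb R^k$, define

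$$
\mathcal H(A,x,r,g)=\min_K\sum_{i=1}^{n+m}\Big(\tfrac12\langle r_i,\Sigma_i\rangle+g_i\cdot b_i\Big).
$$

The first lemma extracts a path of histograms from a Lipschitz algorithm.

**Lemma 3.2 (Reference path).** *Let $\mathcal A$ be $L$-Lipschitz. There is a Brownian motion $\Xi'_t=(G'_t,G^\circ_t)$, independent of Algorithm 1, and a martingale $X_t\in[-1,1]^{n\times k}$ that is an $L$-Lipschitz function of $\Xi'_t$, with the following properties. Write $A'_t=G'_t/\sqrt n$ and $M_t=(X_t,A'_tX_t)$.*

1. *$X_1$ has the law of $\mathcal A(G)$. Its expected loss on the data $G'_1$ is at most $\mathbb Ef(\mathcal A(G))+\varepsilon^2/16$.*
2. *For $t<1$, $dM_t=D\,d\Xi'_t+b\,dt$, where $D$ and $b$ come from a control $K_t$ at $(A'_t,X_t)$.*
3. *$\mathbb E|M_{t,i}|^6\le C$ for all $t$ and $i$.*
4. *Let $\bar\rho_t^{\mathcal I}$ be the law of $Y=M_{t,\mathbf l}+\delta\sqrt{1+t}\,U$, where $\mathbf l$ is uniform on $\mathcal I$ and $U$ is standard Gaussian, independently. Then $\|\bar\rho^{\mathcal I}_t-\bar\rho^{\mathcal I}_s\|_{\rm TV}\le C_B|t-s|$.*

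We say that a schedule *follows* $\mathcal A$ if two conditions hold:

- $\|\rho_j^{\mathcal I}-\bar\rho^{\mathcal I}_{t_j}\|_{\rm TV}\le\Delta^2$ for all $j$ and $\mathcal I$.
- $\nu_0^{\mathcal I}$ is supported in $[-1,1]^k$ for the weights, and is the point mass at $0$ for each class.

The next lemma makes precise the statement that only histograms matter.

**Lemma 3.3 (Transfer).** *Let $\mathcal B$ be the set of triples $(x,r,g)$ with all entries in $[-2,2]$. There are deterministic functions $\bar{\mathcal H}_t$ on $\mathcal B$, invariant under simultaneous permutations of rows within blocks, with $|\bar{\mathcal H}_t-\bar{\mathcal H}_s|\le Cn\sqrt{|t-s|}$. For each $t$, with probability $1-o(1)$ uniformly in $t$, the matrix $A_t$ is* typical*, meaning that:*

- *$\|A_t\|_{\rm op}\le\Lambda$;*
- *every row of $A_t$ has squared norm in $[t/2,2]$;*
- *$\sup_{\mathcal B}|\mathcal H(A_t,\cdot)-\bar{\mathcal H}_t|\le n^{3/4}$.*

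For the remaining two lemmas, take a schedule that follows $\mathcal A$ and write $R_s=R[\bar\rho_s]$. Fix $j<T$ and $t=t_j$. Condition on the data path up to time $t$ and on the run up to the end of stage $j$. Suppose that the current iterate $x$ satisfies

$$
A_t\text{ is typical},\qquad F_j(x)\le n,\qquad\|\nabla F_j(x)\|\le\Delta\sqrt n. \tag{4}
$$

Let $v=(x,A_tx)$. By Proposition 2.1(3), Lemma 3.2 and Itô's formula, $s\mapsto R_s(v)$ is continuous on $[0,1]$ and differentiable on $(0,1)$. Choose $s\in(t,t+\Delta)$ with

$$
R_{t+\Delta}(v)-R_t(v)=\Delta\,\partial_sR_s(v).
$$

Let $\psi,\phi,p_i$ refer to $R_s$ at $v$, block by block. Put $g=\nabla R_s(v)$ and $r_i=\nabla^2\psi(v_i)+\nabla^2\omega_i(v_i)$. Let $H$ be the Hessian of $u\mapsto R_s(u,A_tu)$ at $x$, and set

$$
\mathcal D=\partial_sR_s(v)+\mathcal H(A_t,x,r,g)+\tfrac{\delta^2}2\operatorname{tr}H .
$$

**Lemma 3.4 (Descent matches the best control).** *Under (4), the iterate $x^+$ after the first $J$ steps of stage $j+1$ satisfies, w.h.p.,*

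$$
F_{j+1}(x^+)\le F_j(x)+\Delta\mathcal D+\Delta n\big(CB^{-3}+C_*\Delta^{1/4}\big)+o(n).
$$

**Lemma 3.5 (Some control keeps up with the target).** *Under (4),*

$$
\mathcal D\le CF_j(x)+n\Big(CB^{-3}+C_B\min\{1,\sqrt{\tau/t}\}+C_*\sqrt\Delta+o(1)\Big),
$$

*where the minimum is $1$ when $t=0$.*

### 3.2. Main results

**Theorem 3.6.** *Consider (1) with Gaussian inputs and fixed $\alpha,k,Q$, under Assumptions 1 and 2. For all $L,\varepsilon>0$ there are parameters $B,\tau,T$ and a finite list of schedules, all independent of $n$, such that the following holds. Run Phase I once for each schedule, and let $\hat x\in\mathcal Q$ be the output with the smallest loss. Then, w.h.p.,*

$$
\sqrt{f(\hat x)}\le\inf_{\mathcal A\ L\text{-Lipschitz}}\operatorname{err}(\mathcal A)+\varepsilon .
$$

*The total number of gradient evaluations is bounded independently of $n$.*

The proof shows that a single run suffices to match a given $\mathcal A$, with a schedule that does not depend on $G$.

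The next result holds simultaneously for all starting points, so it applies to the output of Phase I. Repairing an approximate solution in stages is an old idea [7], and we claim only this gradient form of it.

**Theorem 3.7.** *Let $\alpha>0$ and $\kappa'<\kappa$. There is $\eta>0$ such that, for $m\le\alpha n$, the matrix $A$ w.h.p. has the following property. Start Phase II from any $x\in\{\pm1\}^n$ with $\|(\kappa-Ax)_+\|^2\le\eta n$. It stops after $O(\log n)$ steps, and with probability $1-O(n^{-1/2})$ its output satisfies $(Ax)_a\ge\kappa'$ for every $a$.*

Call $(\alpha,\kappa)$ *Lipschitz-feasible* if, for the binary perceptron at load $\alpha$ and margin $\kappa$,

$$
\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \inf_{\mathcal A\ L\text{-Lipschitz}}\operatorname{err}(\mathcal A)=0 .
$$

This asks only for approximate solutions.

**Corollary 3.8.** *If $(\alpha,\kappa)$ is Lipschitz-feasible and $\kappa'<\kappa$, then HistoRelax, with a suitable finite list of schedules, w.h.p. finds $x\in\{\pm1\}^n$ with $Ax\ge\kappa'$ in $O(\log n)$ gradient evaluations. For every $\kappa'$ and every sufficiently small load, Phase II alone does so, with no feasibility hypothesis.*

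## 4. Concluding Remarks

Continuation is commonly credited with avoiding poor local minima in quantized training. In the model (1) we have proved a sharp form of this belief: with suitable moving targets, gradient descent reaches whatever loss a Lipschitz algorithm can reach. For the binary perceptron it reaches zero training error, at an arbitrarily small cost in margin.

The result requires Gaussian inputs and a fixed number of first-layer neurons. The labels are independent of the inputs, so it says nothing about generalization. The constants and the list of schedules are very large, and we report no experiments. It remains open whether the original BinaryRelax reaches the same threshold, and whether the data noise can be removed.

## Appendix: Technical proofs

### Proof of Proposition 2.1

As a minimum of functions with Hessian at most $I$, the function $S-\frac12\|v\|^2$ is concave. The dual formula is

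$$
S(v,\rho)=\max_{\lambda\in\mathbb R^N}\Psi,\qquad\Psi=\sum_i\lambda_i-N\tau\int\log\Big(\frac1N\sum_ie^{(\lambda_i-c(v_i-y))/\tau}\Big)\rho(dy).
$$

Its maximizer is $\lambda_i=\psi(v_i)$, which we normalize by $\sum_i\lambda_i=0$. By (2), each potential has oscillation at most $2$. Hence $e^{-4/\tau}\le p_i\le e^{4/\tau}$.

At the maximizer, $\nabla_\lambda^2\Psi=-(I-P)/\tau$, where $P_{il}=N^{-1}\int p_ip_l\,d\rho$. This symmetric stochastic matrix has entries in $[e^{-8/\tau}/N,\ e^{8/\tau}/N]$. It contracts mean-zero vectors in $\ell_1$ by the factor $1-e^{-8/\tau}$. Therefore the mean-zero solution of $(I-P)\dot\lambda=h$ satisfies

$$
|\dot\lambda_i|\le|h_i|+C_\tau\|h\|_1/N .
$$

The implicit function theorem now gives smoothness. Differentiate the identities $\int p_i\,d\rho=1$ along $(v+su,\ \rho+s(\rho'-\rho))$, and write $\bar u=\|u\|_1/N$. We obtain $(I-P)\dot\lambda=h$ with $|h_i|\le C_\tau(|u_i|+\bar u+d)$. Consequently

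$$
|\dot\lambda_i|\le C_\tau(|u_i|+\bar u+d),\qquad\sup_y|\dot\phi(y)|\le C_\tau(\bar u+d). \tag{5}
$$

The envelope theorem gives $\nabla_iS=\int\nabla c(v_i-y)p_i\,d\rho=\nabla\psi(v_i)$. It also shows that the derivative of $S$ in $\rho$ is $N\int\phi\,d(\rho'-\rho)$. Together with (2) and (5), these formulas prove parts 1 and 3.

For part 2, take $d=0$. The vector $\lambda+s\dot\lambda$ is within $O(s^2)$ of the maximizer at $v+su$. So $S(v+su,\rho)$ and $\Psi(\lambda+s\dot\lambda,v+su)$ differ by $O(s^4)$, and they have the same third derivative at $s=0$.

By (5), the $q$-th derivative of the $i$-th exponent in $\Psi$ is at most $C_\tau(|u_i|+\bar u)^q$. The third derivative of the logarithm is a sum of products of averages of these derivatives, of total order three, with weights $p_i/N\le C_\tau/N$. Hölder's inequality gives $|\nabla^3S[u,u,u]|\le C_\tau\|u\|_3^3$. This is the first claim.

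By polarization, $|\nabla^3S[u,u,w]|\le C_\tau\|u\|_3^2\|w\|_3$. Thus the error $e$ of the expansion of $\nabla S$ satisfies $\|e\|_{3/2}\le C_\tau\|u\|_3^2$. Part 1 gives $\|e\|_3\le C_\tau\|u\|_3$. The second claim follows from $\|e\|^2\le\|e\|_{3/2}\|e\|_3$. ∎

Part 2 also holds for $\sum_i\omega_i(v_i)$, since each $\omega_i$ has bounded second and third derivatives.

### Proof of Lemma 3.2

Let $\mu_a=\mathbb E(A\mathcal A(G))_a$. Since $\sum_a|\mu_a|^2\le kn\,\mathbb E\|A\|_{\rm op}^2$, the set $\mathcal E=\{a:|\mu_a|>h\}$ has $O(n/h^2)$ elements.

Define $\mathcal A'(G,G^\circ)$ by applying $\mathcal A$ to $G$ after replacing its rows in $\mathcal E$ by those of $G^\circ$. This map is $L$-Lipschitz and has the same output law. The preactivations outside $\mathcal E$ keep their laws. Those in $\mathcal E$ become conditionally centered Gaussians with bounded covariance. So for a large constant $h$, the expected loss increases by at most $\varepsilon^2/16$, and every mean preactivation has norm at most $h$.

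Put $X_t=\mathbb E[\mathcal A'(\Xi'_1)\mid\Xi'_t]$. This gives part 1. For $t<1$, $X_t$ is a Gaussian smoothing of $\mathcal A'$ evaluated at $\Xi'_t$. Hence $dX_t=K_t\,d\Xi'_t$, with $K_t$ continuous and $\|K_t\|_{\rm op}\le L$. Itô's product rule gives part 2.

Since $\mathbb E[G'_t\mid\Xi'_1]=tG'_1$, we have $\mathbb E[A'_tX_t]=t\,\mathbb E[A'_1X_1]$, whose rows have norm at most $h$. As a function of $\Xi'_t$, row $a$ of $A'_tX_t$ has Jacobian of norm at most $\sqrt k+L|A'_{t,a}|$. The Gaussian Poincaré inequality in $L^6$ gives part 3.

For part 4, apply Itô's formula to the Gaussian smoothing of a test function bounded by $1$. Its time derivative and first two space derivatives are bounded by $C_B$. The coefficients of a uniformly chosen row have bounded expectation, by (3) and Assumption 1. ∎

### Proof of Lemma 3.3

The first two properties of a typical matrix are standard.

Let $\Pi$ be the Frobenius projection onto $\{\|\cdot\|_{\rm op}\le\Lambda\}$. It is $1$-Lipschitz and commutes with row and column permutations. Put $\bar{\mathcal H}_t=\mathbb E\,\mathcal H(\Pi A_t,\cdot)$. This function is permutation invariant, because the law of $A_t$ and the set of controls are.

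For $\|A\|_{\rm op}\le\Lambda$ and arguments in $\mathcal B$, (3) gives $\|D\|\le C\sqrt n$. Replacing $A$ by $\tilde A$ changes $D$ by at most $L\sqrt k\,\|A-\tilde A\|$ in Frobenius norm. So $\mathcal H$ is $C\sqrt n$-Lipschitz in $A$, and similarly in $(x,r,g)$. Since $\mathbb E\|A_t-A_s\|\le\sqrt{m|t-s|}$, the bound on $\bar{\mathcal H}_t-\bar{\mathcal H}_s$ follows.

As a function of the underlying standard Gaussian entries, $\mathcal H(\Pi A_t,x,r,g)$ is therefore $C$-Lipschitz. It deviates from its mean by more than $n^{3/4}/2$ with probability at most $2\exp(-n^{3/2}/C)$. A grid of mesh $1/n$ in $\mathcal B$ has at most $\exp(Cn\log n)$ points and approximates $\mathcal H$ within $C$. A union bound finishes the proof. ∎

### Proof of Lemma 3.4

In this proof, write $A=A_t$ and $g=(g^x,g^z)$. We have $A_{t+\Delta}=A+E$, where $E=\sqrt{\Delta/n}\,\Gamma$ and $\Gamma$ is a standard Gaussian matrix independent of the past. W.h.p., $\|E\|_{\rm op}\le\Lambda\sqrt\Delta$. From $F_j(x)\le n$ and $|\nabla\omega_i|^2\le2\omega_i$ we get $\|x\|+\|g\|\le C\sqrt n$.

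By Proposition 2.1(3), the gradients of $R[\rho_j]$, $R[\rho_{j+1}]$ and $R_s$ agree everywhere within $C_*\Delta\sqrt n$. In particular, $\|g^x+A^\top g^z\|\le C_*\Delta\sqrt n$. Moreover,

$$
R[\rho_{j+1}](v)\le F_j(x)+\Delta\,\partial_sR_s(v)+C_*\Delta^2n. \tag{6}
$$

**Step 1: a quadratic model.** Moving $x$ to $x+u$ moves $v$ by $d(u)+(0,Eu)$, where $d(u)=(u,\ Au+Ex)$. Define

$$
q(u)=\langle E^\top g^z,u\rangle+\tfrac12\big\langle d(u),\nabla^2R_s(v)\,d(u)\big\rangle .
$$

Suppose that $\|d(u)\|_3^3\le C_*\Delta^{3/2}n$. Then $\|d(u)\|\le C_*\sqrt{\Delta n}$ and $\|Eu\|\le C_*\Delta\sqrt n$. Proposition 2.1 gives

$$
\begin{aligned}
\big|F_{j+1}(x+u)-R[\rho_{j+1}](v)-\langle g^z,Ex\rangle-q(u)\big|&\le C_*\Delta^{3/2}n,\\
\|\nabla F_{j+1}(x+u)-\nabla q(u)\|&\le C_*\Delta^{3/4}\sqrt n .
\end{aligned} \tag{7}
$$

The term $\langle g^z,Ex\rangle$ is a centered Gaussian of variance $O(n)$, so it is $o(n)$ w.h.p.

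Let $u^0=\delta\sqrt\Delta\,W$ be the noise added by the algorithm, and let $u^{l+1}=u^l-\gamma\nabla q(u^l)$. For $l\le J$, the array $d(u^l)$ is a linear image of $(\Gamma,W)$ under a map of norm at most $C_*\sqrt\Delta$. By Gaussian concentration, the hypothesis of (7) holds for all these $u^l$ w.h.p.

Since $\nabla F_{j+1}$ is $C_*$-Lipschitz, induction on $l$ gives $\|x^+-x-u^J\|\le C_*\Delta^{3/4}\sqrt n$. Also $\|\nabla F_{j+1}(x+u^J)\|\le C_*\sqrt{\Delta n}$. Finally, the Gaussian Poincaré inequality gives $\operatorname{Var}q(u^J)\le C_*n$. Hence, w.h.p.,

$$
F_{j+1}(x^+)\le R[\rho_{j+1}](v)+\mathbb Eq(u^J)+C_*\Delta^{5/4}n+o(n). \tag{8}
$$

**Step 2: comparison with a control.** Write $q(u)=q(0)+\langle w,u\rangle+\frac12\langle u,Hu\rangle$, where $w$ is linear in $\Gamma$. We have $\gamma H\preceq I$. For $h\le1/\gamma$, let

$$
\Phi(h)=\gamma\sum_{l<2J}(1-\gamma h)^l>0 .
$$

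Diagonalizing $H$ shows that $q(u^J)=q(u^0)-\frac12\langle\nabla q(u^0),\Phi(H)\nabla q(u^0)\rangle$. Therefore

$$
\mathbb Eq(u^J)=\mathbb Eq(0)-\tfrac12\mathbb E\langle w,\Phi(H)w\rangle+\tfrac{\delta^2\Delta}2\operatorname{tr}\big(H-H^2\Phi(H)\big).
$$

Let $K$ attain $\mathcal H(A,x,r,g)$, and put $u=\sqrt\Delta\,K\Xi$ with $\Xi=(\Gamma,\Gamma^\circ)$. Completing the square gives

$$
-\tfrac12\langle w,\Phi(H)w\rangle\le\langle w,u\rangle+\tfrac12\langle u,\Phi(H)^{-1}u\rangle .
$$

Since $1/\Phi(h)-h=(1-\gamma h)^{2J}/\Phi(h)\ge0$, it follows that

$$
\mathbb Eq(u^J)\le\mathbb Eq(u)+\tfrac{\delta^2\Delta}2\operatorname{tr}H+\tfrac\Delta2\operatorname{tr}\Big[L^2\big(\Phi(H)^{-1}-H\big)-\delta^2H^2\Phi(H)\Big].
$$

An eigenvalue $h\ge0$ contributes at most $L^2/(2\gamma J)$ to the last trace. For $h<0$ we have $\Phi(h)\ge2\gamma J$, so the contribution is at most

$$
\frac{L^2}{2\gamma J}+L^2|h|-2\gamma J\delta^2h^2\le\frac C{\delta^2J}\le CB^{-3}.
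$$

By Proposition 2.1(1), $\nabla^2R_s(v)$ differs from the block diagonal matrix $(r_i)$ by at most $C_*$ in Frobenius norm. Thus $\mathbb Eq(u)=\Delta\mathcal H(A,x,r,g)+O(\sqrt n)$. Combining these bounds with (6) and (8) proves the lemma. ∎

### Proof of Lemma 3.5

For a function of $(i,y)$, write

$$
\mathbf E[\,\cdot\,]=\frac1n\sum_{\mathcal I}\sum_{i\in\mathcal I}\int(\,\cdot\,)\,p_i(y)\,\bar\rho_s^{\mathcal I}(dy).
$$

Conditional expectations below refer to this finite measure, within a block. Put $V=R_s(v)/n\le F_j(x)/n+C_*\Delta$. Then

$$
\mathbf E\,c(v_i-y)+\frac1n\sum_i\omega_i(v_i)\le V .
$$

Define

$$
\xi=\nabla\psi(v_i)-\nabla c(v_i-y),\qquad\zeta=\nabla\phi(y)+\nabla c(v_i-y),\qquad\mathsf s=(\mathbf E|\xi|^2)^{1/2}\le C .
$$

Differentiating (2) gives $\mathbf E[\xi\mid i]=0$, $\mathbf E[\zeta\mid y]=0$ and $\nabla_yp_i=p_i\zeta/\tau$. It also gives

$$
\nabla^2\psi(v_i)=\mathbf E\big[\nabla^2c-\xi\xi^\top/\tau\mid i\big],\qquad\nabla^2\phi(y)=\mathbf E\big[\nabla^2c-\zeta\zeta^\top/\tau\mid y\big]. \tag{9}
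$$

In particular, both Hessians are at most $I$.

**Step 1: reduction to bounded arguments.** Let $O=\{i:|v_i|>B_i\}$. For $i\in O$, either $|v_i-y|\ge2$ or $|y|>B_i-2$. The latter event has measure at most $C\delta^2$ in the weight block and at most $CB^{-6}$ in the other blocks. So $|O|\le Cn(V+B^{-3})$. Put

$$
\hat g_i=\nabla\psi(v_i)\mathbf 1_{i\notin O},\qquad\hat r_i=2\nabla^2\psi(v_i)\big(2I-\nabla^2\psi(v_i)\big)^{-1}.
$$

Then $|\hat g_i|\le2$, $-2I\preceq\hat r_i\preceq2I$, and

$$
u^\top\hat r_iu=\max_{w}\big\{w^\top\nabla^2\psi(v_i)w-2|w-u|^2\big\}. \tag{10}
$$

We claim that every $\tilde x\in[-1,1]^{n\times k}$ satisfies

$$
\mathcal H(A_t,x,r,g)\le\mathcal H(A_t,\tilde x,\hat r,\hat g)+\alpha\|x-\tilde x\|^2+C|O|. \tag{11}
$$

Take a control that is optimal on the right. Composing it with a sign change of the rows of $\Gamma$ indexed by $O$ negates $b_i$ for $i\in O$. It leaves $b_i$ and $\Sigma_i$ unchanged for $i\notin O$. Of these two controls, use on the left one with $\sum_{i\in O}g_i\cdot b_i\le0$.

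For $i\notin O$ we have $g_i=\hat g_i$ and $r_i=\nabla^2\psi(v_i)$. Replacing $\tilde x$ by $x$ adds $(0,n^{-1/2}\Gamma(x-\tilde x))$ to $D\Xi$. By (10), these rows cost at most $\alpha\|x-\tilde x\|^2$ more than on the right. Each row in $O$ costs at most $C$ more, because $r_i\preceq2I$, $\hat r_i\succeq-2I$ and $\Sigma_i\preceq CI$. This proves (11).

**Step 2: borrowing the control of the reference path.** Let $\Sigma'_l$ and $b'_l$ be the coefficients of $M_s$, and let $\mathcal T$ be the event that $A'_s$ is typical. For $i$ and $l$ in the same block, put

$$
\Theta_{il}=\tfrac12\langle\hat r_i,\Sigma'_l\rangle+\hat g_i\cdot b'_l+\alpha|x_i-X_{s,l}|^2,
$$

where the last term is present only in the weight block.

Given a block-preserving permutation $\pi$, apply (11) with $\tilde x_i=X_{s,\pi(i)}$. Use Lemma 3.3 to pass from $A_t$ to $A'_s$ and to undo the permutation. Then use $K_s$ as a control. On $\mathcal T$, this gives

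$$
\mathcal H(A_t,x,r,g)\le\sum_{i,l}P_{il}\Theta_{il}+C|O|+Cn\sqrt\Delta+2n^{3/4} \tag{12}
$$

for the permutation matrix $P$ of $\pi$. By Birkhoff's theorem, (12) holds for every block diagonal doubly stochastic $P$.

In a block of size $N$, consider

$$
P^0_{il}=N^{-1}\,\mathbb E_U\,p_i\big(M_{s,l}+\delta\sqrt{1+s}\,U\big).
$$

Its column sums equal $1$, and its row sums $\varrho_i$ have mean $1$. Each $p_i$ is $C_*$-Lipschitz, so (3) and the Gaussian Poincaré inequality give $\operatorname{Var}\varrho_i\le C_*/N$.

Divide row $i$ by $\max\{1,\varrho_i\}$. Then increase entries of the resulting doubly substochastic matrix until it is doubly stochastic, and call the result $P$. The matrix $(|P_{il}-P^0_{il}|)$ has row sums $|\varrho_i-1|$ and column sums at most $2$.

On $\mathcal T$ we have $|\Theta_{il}|\le C(1+|v_i|^2+|b'_l|)$. Also $\|v\|^2+\|b'\|^2\le Cn$. Therefore

$$
\sum_{i,l}|P_{il}-P^0_{il}|\,|\Theta_{il}|\le C\sum_i|\varrho_i-1|(1+|v_i|^2)+C\Big(n\sum_i|\varrho_i-1|\Big)^{1/2},
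$$

and the right side has expectation $o(n)$.

With $Y$ and $\mathbf l$ as in Lemma 3.2(4) at time $s$, define in each block

$$
\Sigma(y)=\mathbb E[\mathbf 1_{\mathcal T}\Sigma'_{\mathbf l}\mid Y=y]+\delta^2I,\qquad b(y)=\mathbb E[b'_{\mathbf l}\mid Y=y].
$$

Then $\delta^2I\preceq\Sigma\preceq CI$ and $\mathbf E|b|^2\le C$. In the weight block,

$$
|x_i-X_{s,\mathbf l}|^2\le C\big(c(x_i-Y)+\omega_i(x_i)+|Y-X_{s,\mathbf l}|^2\big).
$$

Multiply (12) by $\mathbf 1_{\mathcal T}$ and average over the reference path. Since $\mathbb P(\mathcal T)=1-o(1)$, we obtain

$$
\tfrac1n\mathcal H(A_t,x,r,g)\le\mathbf E\big[\tfrac12\langle\hat r_i,\Sigma(y)\rangle+\hat g_i\cdot b(y)\big]+C(V+B^{-3}+\sqrt\Delta)+o(1). \tag{13}
$$

On the other hand, Proposition 2.1(3) and Itô's formula give

$$
\tfrac1n\partial_sR_s(v)=\mathbf E\big[\tfrac12\langle\nabla^2\phi(y),\Sigma(y)\rangle+\nabla\phi(y)\cdot b(y)\big]+o(1). \tag{14}
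$$

Here the complement of $\mathcal T$ contributes $o(1)$, by (3) and the bounded moments of $\|A'_s\|_{\rm op}$. It remains to show that (13) and (14) nearly cancel.

**Step 3: the drift terms.** Since $\nabla\psi(v_i)+\nabla\phi(y)=\xi+\zeta$ and $\mathbf E[\zeta\mid y]=0$, the drift terms add up to

$$
\mathbf E[b\cdot\xi]-\mathbf E\big[b\cdot\nabla\psi(v_i)\mathbf 1_{i\in O}\big].
$$

The drift $b$ vanishes in the weight block. For a sample $i\in O$, we have $\nabla c(v_i-y)=0$ unless $|y|>B-2$. Jensen's inequality and Cauchy–Schwarz therefore bound the sum by $C\mathsf s+CB^{-3}$.

**Step 4: the diffusion terms.** Let $\rho$ denote the density of $\bar\rho^{\mathcal I}_s$. Put $\sigma(y)=\Sigma(y)^{1/2}$ and $w(y)=\rho^{-1}\operatorname{div}(\rho\sigma)$, with the divergence taken column by column.

Differentiating the Gaussian kernel bounds both $\|\nabla\Sigma(y)\|$ and $|\nabla\log\rho(y)|$ by $C_B\,\mathbb E[|U|\mid Y=y]$. Since $\Sigma\succeq\delta^2I$, this gives $\mathbf E|w|^2\le C_B$. On the ball $|y|\le B$ we have $\rho\ge1/C_B$ by Lemma 3.2(3), so $\Sigma$ is $C_B$-Lipschitz there.

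Let $\sigma_i$ be arbitrary $k\times k$ matrices. The vector field $y\mapsto\rho\,p_i\,\sigma\sigma_i^\top\xi$ and its divergence are integrable, so the divergence integrates to zero. Since $\nabla_y\xi=\nabla^2c$, this reads

$$
\mathbf E\big[w\cdot\sigma_i^\top\xi+\tau^{-1}\zeta^\top\sigma\sigma_i^\top\xi+\operatorname{tr}(\sigma\sigma_i^\top\nabla^2c)\big]=0 .
$$

Put $h=\sigma_i^\top\xi+\sigma\zeta$. Insert (9), subtract twice the last identity, and use $\mathbf E[w\cdot\sigma\zeta]=0$. This yields

$$
\begin{aligned}
\mathbf E\big[\langle\nabla^2\psi(v_i),\sigma_i\sigma_i^\top\rangle+\langle\nabla^2\phi,\Sigma\rangle\big]
&=\mathbf E\big[\langle\nabla^2c,(\sigma_i-\sigma)(\sigma_i-\sigma)^\top\rangle-|h|^2/\tau-2w\cdot h\big]\\
&\le\mathbf E\|\sigma_i-\sigma\|^2+C_B\tau .
\end{aligned}
$$

Let $\bar\Sigma_i=\mathbf E[\Sigma\mid i]$. Applying (10) to the columns of $\bar\Sigma_i^{1/2}$, choose $\sigma_i$ so that

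$$
\langle\hat r_i,\bar\Sigma_i\rangle=\langle\nabla^2\psi(v_i),\sigma_i\sigma_i^\top\rangle-2\|\sigma_i-\bar\Sigma_i^{1/2}\|^2 .
$$

It follows that

$$
\mathbf E\langle\hat r_i+\nabla^2\phi,\Sigma\rangle\le2\,\mathbf E\|\Sigma^{1/2}-\bar\Sigma_i^{1/2}\|^2+C_B\tau .
$$

The Powers–Størmer inequality states that $\|P^{1/2}-P'^{1/2}\|^2\le\operatorname{tr}|P-P'|$ for positive semidefinite matrices. It bounds the first term on the right by $C\,\mathbf E\|\Sigma(y)-\Sigma(y')\|$, where $y'$ is an independent copy of $y$ given $i$.

Outside a set of measure $C(V+B^{-6})$, both $y$ and $y'$ have norm at most $B$ and lie within distance $1$ of $v_i$. There $c$ is quadratic, so $y-y'=\xi-\xi'$. Hence

$$
\mathbf E\langle\hat r_i+\nabla^2\phi,\Sigma\rangle\le C(V+B^{-3})+C_B(\mathsf s+\tau).
$$

**Step 5: the noise absorbs $\mathsf s$.** By (9), $\operatorname{tr}r_i\le2k-\mathbf E[|\xi|^2\mid i]/\tau$. Up to $O(\sqrt n)$, the trace of $H$ is a weighted sum of the $\operatorname{tr}r_i$. The coefficient is $1$ for a weight row and $|A_{t,a}|^2\in[t/2,2]$ for sample $a$. Thus

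$$
\frac{\delta^2}{2n}\operatorname{tr}H\le CB^{-3}-\frac{\delta^2t}{4\tau}\,\mathsf s^2+o(1).
$$

Since $\mathsf s\le C$,

$$
C_B(\mathsf s+\tau)-\frac{\delta^2t}{4\tau}\,\mathsf s^2\le C_B\min\{1,\sqrt{\tau/t}\}.
$$

Adding (13), (14) and the trace bound, and using Steps 3 and 4, proves the lemma. ∎

### Proof of Theorem 3.6

**The list.** Fix $B,\tau,T$. A law with sixth moment at most $C$ can be truncated to a large box, rounded to a fine grid, and given probabilities with a large common denominator. The box, grid and denominator can be fixed in advance so that each Gaussian smoothing in Lemma 3.2(4) changes by at most $\Delta^2$ in total variation. The rounding can preserve the origin and the cube $[-1,1]^k$. So one finite list, independent of $n$, contains a schedule following any given $L$-Lipschitz $\mathcal A$.

Choose $\mathcal A$ within $\varepsilon/4$ of the infimum, and consider the run whose schedule follows it.

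**The start.** W.h.p., the initial histogram of each block is within $o(1)$ of $\nu_0^{\mathcal I}$ in total variation. By Proposition 2.1(3), we may replace $\nu_0^{\mathcal I}$ by this histogram at a cost of $o(n)$. The coupling $y=v_i+\delta U$ has average cost at most $k\delta^2/2$. Its average entropy term is a mutual information, which is at most $k/(2\delta^2)$. Thus initially

$$
F_0/n\le CB^{-3}+C_B\tau+o(1).
$$

**The recursion.** W.h.p., all the matrices $A_{t_j}$ are typical, so gradient steps decrease $F_j$. If $F_j\le n$ after the first $J$ steps, the stopping test is met within the allowed number of further steps. Indeed, each step at which it fails lowers $F_j\ge0$ by more than $\gamma\Delta^2n/2$.

Let $V_j$ be the value of $F_j/n$ at the end of stage $j$. As long as (4) holds, Lemmas 3.4 and 3.5 give, w.h.p.,

$$
V_{j+1}\le(1+C\Delta)V_j+\Delta\Big(CB^{-3}+C_B\min\{1,\sqrt{\tau/t_j}\}+C_*\Delta^{1/4}\Big)+o(1).
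$$

The same bound already holds after the first $J$ steps of the stage. Since $\Delta\sum_{j<T}\min\{1,\sqrt{\tau/t_j}\}\le\Delta+2\sqrt\tau$, Gronwall's inequality gives

$$
V_j\le CB^{-3}+C_B\sqrt\tau+C_*\Delta^{1/4}+o(1).
$$

Choose $B$ large, then $\tau$ small, then $T$ large. The right side is then at most $CB^{-3}<1$, so (4) persists by induction. There are boundedly many stages, so all of this holds w.h.p. For the final iterate $x$ and $v=(x,Ax)$, we conclude that

$$
R_1(v)\le F_T(x)+C_*\Delta^2n\le CB^{-3}n .
$$

**The end.** For all $y$,

$$
|v_i-y|^2\le C\big(B^2c(v_i-y)+\omega_i(v_i)+|y|^2\mathbf 1_{|y|>B}\big).
$$

By Lemma 3.2(3), the couplings defining $R_1(v)$ therefore satisfy $\mathbf E|v_i-y|^2\le C/B$. The functions $\sqrt{\ell_a}$ and $\operatorname{dist}(\cdot,Q^k)$ are Lipschitz. Minkowski's inequality and Lemma 3.2(1) give

$$
\begin{aligned}
\sqrt{f(x)}&\le\big(\mathbb Ef(\mathcal A(G))\big)^{1/2}+\varepsilon/4+CB^{-1/2},\\
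\operatorname{dist}(x,\mathcal Q)&\le\big(\mathbb E\operatorname{dist}(\mathcal A(G),\mathcal Q)^2\big)^{1/2}+CB^{-1/2}\sqrt n .
\end{aligned}
$$

Rounding $x$ increases $\sqrt f$ by at most $L_0\Lambda\operatorname{dist}(x,\mathcal Q)/\sqrt m$. For $B$ large enough, this proves the theorem. ∎

### Proof of Theorem 3.7

For small $\eta$, the following properties hold w.h.p.:

- $\|A\|_{\rm op}\le\Lambda$ and $\max_{a,i}|A_{ai}|\le n^{-3/8}$.
- $\sum_iA_{ai}^4\le4/n$ for every $a$.
- $\|A^\top r\|_1\ge0.6\sqrt n\,\|r\|$ for every $r$ with at most $\eta^{3/4}n$ nonzero entries.

The first two are standard. For the third, fix a unit vector $r$. The variable $\|A^\top r\|_1/\sqrt n$ has mean $\sqrt{2/\pi}$ and is $n^{-1/2}$-Lipschitz in $G$. So it falls below $0.7$ with probability at most $e^{-n/250}$. For small $\eta$, the sparse unit vectors have a $(0.1/\Lambda)$-net of size at most $e^{n/500}$, and a union bound applies.

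Fix such an $A$. Decrease $\eta\le1$ so that $|\kappa|\eta^{3/8}\le0.1$ and $2\sum_ld_l\le(\kappa-\kappa')/2$. We show by induction that, before step $l$,

$$
\|(\kappa_l+d_l-Ax)_+\|^2\le e_ln. \tag{15}
$$

For $l=0$ this is the hypothesis.

**The gradient step.** Put $r=(\kappa_l-Ax)_+$. By (15), $\|r\|^2\le e_ln$, and $r$ has at most $e_ln/d_l^2\le\eta^{3/4}n$ nonzero entries. Therefore $\langle Ax,r\rangle\le|\kappa|\,\|r\|_1\le0.1\sqrt n\,\|r\|$. With $h_i=(-x_i(A^\top r)_i)_+$, we get

$$
\sum_ih_i=\tfrac12\big(\|A^\top r\|_1-\langle Ax,r\rangle\big)\ge\tfrac14\sqrt n\,\|r\| .
$$

Now $|y_i-x_i|=\min\{2,\beta h_i\}\ge\beta h_i-\beta^2h_i^2/8$, and $\beta\sum_ih_i^2\le\|r\|^2\le\sqrt n\,\|r\|$. Hence

$$
\|y-x\|\ge\|y-x\|_1/\sqrt n\ge\beta\|r\|/8 .
$$

The function $\frac12\|(\kappa_l-A\,\cdot\,)_+\|^2$ has a $\beta^{-1}$-Lipschitz gradient. A projected gradient step of size $\beta$ lowers it by at least $\|y-x\|^2/(2\beta)$. Consequently

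$$
\|(\kappa_l-Ay)_+\|\le(1-\beta/128)\sqrt{e_ln}. \tag{16}
$$

**The rounding step.** Let $x^+$ be the rounded vector and $u=A(x^+-y)$. Each $u_a$ is a sum of independent centered terms of size at most $2n^{-3/8}\le2e_l^{1/4}$. Its variance satisfies

$$
\operatorname{Var}u_a\le2\sum_iA_{ai}^2|y_i-x_i|\le4\|y-x\|/\sqrt n\le4\sqrt{e_l}.
$$

Bernstein's inequality gives $\mathbb E|u_a|^{14}\le Ce_l^{7/2}$. For $Z^2=\sum_a(|u_a|-d_l)_+^2$, it follows that

$$
\mathbb EZ^2\le Cne_l^{7/2}d_l^{-12}=Cne_l^2 .
$$

Moreover, $Z\ge0$ is a convex $\Lambda$-Lipschitz function of independent signs. The convex Poincaré inequality gives $\operatorname{Var}Z\le4\Lambda^2$. For small $\eta$, the Markov and Chebyshev inequalities yield

$$
\mathbb P\big(Z>\tfrac\beta{256}\sqrt{e_ln}\big)\le C\min\{e_l,\ 1/(e_ln)\}.
$$

Outside this event, (16) and the identity $\kappa_{l+1}+d_{l+1}=\kappa_l-d_l$ give (15) at step $l+1$. Because $e_l$ is geometric, the failure probabilities sum to $O(n^{-1/2})$.

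After $O(\log n)$ steps we have $e_l<n^{-3/2}$. For large $n$, (15) then gives

$$
(Ax)_a\ge\tfrac12(\kappa+\kappa')-n^{-1/4}\ge\kappa'\qquad\text{for every }a. \qquad ∎
$$

### Proof of Corollary 3.8

Take $\eta$ from Theorem 3.7. By Lipschitz feasibility, we can choose $L$ and $\varepsilon$ in Theorem 3.6 so that $f(\hat x)\le\eta/\alpha$ w.h.p. Then $\|(\kappa-A\hat x)_+\|^2\le\eta n$, and Theorem 3.7 applies to $\hat x$.

For the last assertion, take $\eta$ from Theorem 3.7 with $\alpha=1$ and $\kappa=\kappa'+1$. The all-ones vector $x$ satisfies $\|(\kappa-Ax)_+\|^2\le(\kappa^2+2)m$ w.h.p. This is at most $\eta n$ whenever the load is at most $\eta/(\kappa^2+2)$. ∎
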